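\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}

\newcommand{\sym}{\mathsf{sym}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bzero}{\mathbf{0}}

\title{Online Matrix Prediction by $2\times 2$ Updates}
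\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hazan, Kale and Shalev-Shwartz proved that an efficient online learner can
compete with any class of $(\beta,\tau)$-decomposable matrices, with regret at
most $2G\sqrt{\tau\beta\log(2p)T}$. We give a short, elementary proof of this
theorem, constant included. Our learner stores a positive definite matrix and
changes four of its entries per round by an explicit formula. A Schur complement
reduces each round to a calculation with a $2\times2$ matrix, which is settled by
the fact that $x-\log x$ is smallest at $x=1$. The proof needs no matrix
exponential, Bregman projection, strong convexity estimate or general regret
theorem. It also replaces $\log(2p)$ by $\log\min\{2p,16\}$, and the algorithm
takes $O(p^2)$ operations per round.
\end{abstract}

\section{Introduction}

In online matrix prediction, a learner is asked about the entries of an
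$m\times n$ table, one at a time. On round $t$ it is shown a position
$(i_t,j_t)$, answers with a number $\hat y_t\in[-1,1]$, and is charged
$\ell_t(\hat y_t)$, where $\ell_t$ is a convex $G$-Lipschitz function chosen by
an adversary. Its performance is measured against a class
$\mW\subseteq[-1,1]^{m\times n}$ by
\[
\text{Regret}\ :=\ \sum_{t=1}^T\ell_t(\hat y_t)-\inf_{\bW\in\mW}\sum_{t=1}^T\ell_t(W(i_t,j_t)).
\]
\citet{HKS} found a property of $\mW$, called $(\beta,\tau)$-decomposability,
under which regret $\tilde O(G\sqrt{\beta\tau T})$ is achievable in polynomial
time. This one theorem gives near-optimal algorithms for online max-cut, gambling
and collaborative filtering.

Two lines of argument for such bounds are known. The original proof runs matrix
multiplicative weights with projections in quantum relative entropy, and relies
on the Golden--Thompson inequality and the generalized Pythagorean inequality.
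Later work keeps the matrix exponential and drops the projection in special
cases: \citet{FRS} for trace-norm balls, and \citet{HPT} for sign matrices of
bounded max-norm.

The second line follows the regularized leader with a log-determinant
regularizer, solving a convex program over semidefinite matrices on each round.
\citet{Christiano} used it to remove the logarithm for max-cut, and
\citet{MHTT,MHT} extended it to obtain regret $O(G\sqrt{\beta\tau T})$ for all
decomposable classes. Here the work lies in showing that the regularizer is
strongly convex in a suitable sense. This is done through the entropies of
Gaussians and the total variation distances between them, at the price of a large
constant \citep[see also][]{LMHT}. For online local learning, \citet{ACLR}
instead invert the Hessian of the regularizer and apply a general regret theorem.

How much of this is necessary? We show that the full theorem follows from three
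elementary steps.
\begin{enumerate}
\item \textbf{Learning a correlation matrix}: We first compete with a positive
definite matrix $\bQ$ whose diagonal entries all equal $1$. The learner knows
this diagonal, so it knows exactly how a change in the diagonal of its own matrix
affects the potential function. This lets it replace the projection by an
explicit adjustment of two numbers. The resulting regret inequality holds for
all step sizes.
\item \textbf{Clipping}: Predictions are truncated to $[-1,1]$, and a gradient
is ignored if it would push an out-of-range prediction further out.
\item \textbf{Padding the diagonal}: After scaling, every decomposable matrix
is a block of such a $\bQ$, with a determinant that is not too small.
\end{enumerate}

Several ingredients are borrowed. The potential is the LogDet divergence, which
\citet{DKJSD} and \citet{KSD} combined with closed-form low-rank updates.
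Editing one block of a matrix so as to prescribe its Schur complement is the
basic move of iterative proportional scaling \citep{SK}. The clipping rule is a
scalar case of the reduction from constrained to unconstrained learning of
\citet{CO} and \citet{Cutkosky}. Comparators with unit diagonal appear in
\citet{HPT}, and the block matrix in Section~\ref{sec:embedding} adapts one from
\citet[Appendix~E]{HKS}. As noted above, the rate without the logarithm is also
known. Our contribution is the update rule of Algorithm~\ref{alg:core}, its
analysis, and the short proof that results.

\section{Problem statement and main result}

We recall the setting of \citet{HKS}. All logarithms are natural.

\begin{Def}[Symmetrization]
Put $\sym(\bW)=\bW$ if $\bW$ is symmetric, and
$\sym(\bW)=\left[\begin{smallmatrix}\bzero&\bW\\ \bW^\top&\bzero\end{smallmatrix}\right]$
otherwise. We write $p$ for the order of $\sym(\bW)$, taken to be the same for
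all $\bW\in\mW$.
\end{Def}

\begin{Def}[$(\beta,\tau)$-decomposability]
The class $\mW$ is $(\beta,\tau)$-decomposable if each $\bW\in\mW$ satisfies
$\sym(\bW)=\bP-\bN$ for some $\bP,\bN\succeq\bzero$ that have all diagonal
entries at most $\beta$ and $\Tr(\bP)+\Tr(\bN)\le\tau$.
\end{Def}

\begin{center}
\fbox{\begin{minipage}{0.86\linewidth}
\begin{center}\textbf{Online Matrix Prediction}\end{center}
\textbf{given:} $\beta\ge1$, $\tau\ge0$, $G\ge0$, a horizon $T$, and a
$(\beta,\tau)$-decomposable class $\mW\subseteq[-1,1]^{m\times n}$\\
\textbf{on round} $t=1,\ldots,T$:\\
\hspace*{1.5em}a position $(i_t,j_t)\in[m]\times[n]$ is revealed\\
\hspace*{1.5em}the learner predicts $\hat y_t\in[-1,1]$\\
\hspace*{1.5em}a convex $G$-Lipschitz function $\ell_t:[-1,1]\to\reals$ is revealed\\
\hspace*{1.5em}the learner is charged $\ell_t(\hat y_t)$
\end{minipage}}
\end{center}

\begin{Thm}\label{thm:main}
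Let $\kappa=\log\min\{2p,16\}$. There is a deterministic algorithm for Online
Matrix Prediction that uses $O(p^2)$ arithmetic operations and one subderivative
per round, and guarantees
\[
\text{Regret}\ \le\ 2G\sqrt{\tau\beta\kappa T}\ \le\ 2G\sqrt{\tau\beta\log(2p)T}.
\]
\end{Thm}

The right-hand side is the bound of \citet[Theorem~1]{HKS}. Their protocol
describes $\hat y_t$ as an entry of a matrix in $\conv(\mW)$, while their
algorithm enforces only $\hat y_t\in[-1,1]$. Our proof covers both readings; see
the remark at the end of Section~\ref{sec:algorithm}.

Call $\bQ$ a \emph{correlation matrix} if it is positive definite and has unit
diagonal. Decomposability enters only through the next lemma, which is proved in
Section~\ref{sec:embedding}.

\begin{Lem}\label{lem:embed}
Let $\lambda=4\beta$ if $p\ge8$, and $\lambda=10$ otherwise. For every
$\bW\in\mW$ there is a correlation matrix $\bQ$ of order $m+n$ such that
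\[
Q(i,m+j)=\frac{W(i,j)}{\lambda}\ \text{ for all }(i,j)\in[m]\times[n],
\qquad
-\log\det\bQ\ \le\ \frac{4\tau\beta\kappa}{\lambda^2}.
\]
\end{Lem}

\section{The Algorithm for Online Matrix Prediction}\label{sec:algorithm}

We first solve a linear prediction problem whose comparators are correlation
matrices, and then deduce Theorem~\ref{thm:main}.

\subsection{The linear problem for correlation matrices}

On round $t$ the learner receives two distinct indices $i_t,k_t\in[d]$, predicts
any $x_t\in\reals$, receives $c_t\in\reals$, and pays $c_tx_t$. A correlation
matrix $\bQ$ of order $d$ pays $c_tQ(i_t,k_t)$.

The learner stores a matrix $\bA\succ\bzero$ of order $d$. Given $(i,k)$, list
these two indices first and write
\[
\bA=\begin{bmatrix}\bB&\bC\\ \bC^\top&\bH\end{bmatrix},
\qquad
\bS=\bB-\bC\bH^{-1}\bC^\top .
\]
The $2\times2$ matrix $\bS$ is the \emph{Schur complement} of $\bA$ on $(i,k)$;
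when $d=2$ it is $\bB$. By block elimination, $\det\bA=\det\bS\det\bH$, and,
given $\bH\succ\bzero$, we have $\bA\succ\bzero$ if and only if
$\bS\succ\bzero$. Adding a matrix to the block $\bB$ adds the same matrix to
$\bS$.

The positive definite $2\times2$ matrices are exactly the matrices
\[
\bS(a,b,s):=\begin{bmatrix}a&b\\ b&s+b^2/a\end{bmatrix},
\qquad a,s>0,\quad b\in\reals,
\]
and $\det\bS(a,b,s)=as$. The algorithm raises $a$ to at least $1$, adds $c_t$ to
$b$, and resets $s$ to $1$.

\begin{algorithm}[H]
\caption{Schur Complement Updates}\label{alg:core}
\begin{algorithmic}[1]
\STATE Set $\bA_1=\bI$.
\FOR{$t=1,\ldots,T$}
\STATE Receive $(i_t,k_t)$. Let $\bS=\bS(a,b,s)$ be the Schur complement of $\bA_t$ on $(i_t,k_t)$.
\STATE Put $\bar a=\max\{a,1\}$ and predict $x_t=-b/\bar a$.
\STATE Receive $c_t$ and put $\bS'=\bS(\bar a,\,b+c_t,\,1)$.
\STATE Form $\bA_{t+1}$ by adding $\bS'-\bS$ to the $2\times2$ block of $\bA_t$ on $(i_t,k_t)$.
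\ENDFOR
\end{algorithmic}
\end{algorithm}

The update leaves $\bH$ unchanged and turns the Schur complement into
$\bS'\succ\bzero$, so every $\bA_t$ is positive definite.

\begin{Thm}\label{thm:core}
For every correlation matrix $\bQ$ of order $d$, Algorithm~\ref{alg:core}
satisfies
\[
2\sum_{t=1}^T c_t\bigl(x_t-Q(i_t,k_t)\bigr)\ \le\ -\log\det\bQ+\sum_{t=1}^Tc_t^2 .
\]
\end{Thm}

\begin{proof}
The function $h(x)=x-\log x$ on $(0,\infty)$ has its minimum at $h(1)=1$. Let
\[
\Phi_t=\Tr(\bQ\bA_t)-\log\det(\bQ\bA_t).
\]
This is the sum of $h$ over the eigenvalues of
$\bQ^{1/2}\bA_t\bQ^{1/2}\succ\bzero$, so $\Phi_{T+1}\ge d$. Also
$\Phi_1=d-\log\det\bQ$. Since $\bQ$ has unit diagonal and
$\det\bA_{t+1}/\det\bA_t=\det\bS'/\det\bS$,
\begin{align*}
\Phi_{t+1}-\Phi_t-2c_tQ(i_t,k_t)
&=(\Tr\,\bS'-\log\det\bS')-(\Tr\,\bS-\log\det\bS)\\
&=\Bigl(h(\bar a)+h(1)+\frac{(b+c_t)^2}{\bar a}\Bigr)-\Bigl(h(a)+h(s)+\frac{b^2}{a}\Bigr)\\
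&\le\frac{(b+c_t)^2-b^2}{\bar a}\ \le\ -2c_tx_t+c_t^2 .
\end{align*}
The first inequality uses $h(\bar a)\le h(a)$ (as $\bar a$ is $a$ or $1$),
$h(1)\le h(s)$ and $\bar a\ge a$. The second uses $\bar a\ge1$. Now sum over $t$.
\end{proof}

\subsection{From the linear problem to Online Matrix Prediction}

If $G=0$ the losses are constant, and if $\tau=0$ the only comparator is the zero
matrix. In both cases predicting $0$ has no regret, so assume $G,\tau>0$. With
$\lambda$ as in Lemma~\ref{lem:embed}, set
\[
K=\frac{4\tau\beta\kappa}{\lambda^2},\qquad \eta=\frac1G\sqrt{\frac KT}.
\]

\begin{algorithm}[H]
\caption{Schur Complement Updates for Online Matrix Prediction}\label{alg:omp}
\begin{algorithmic}[1]
\STATE Start Algorithm~\ref{alg:core} with $d=m+n$.
\FOR{$t=1,\ldots,T$}
\STATE Receive $(i_t,j_t)$, pass $(i_t,m+j_t)$ to Algorithm~\ref{alg:core}, and get $x_t$.
\STATE Predict the point $\hat y_t$ of $[-1,1]$ nearest to $\lambda x_t$.
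\STATE Receive $\ell_t$ and take a subderivative $g_t\in[-G,G]$ of $\ell_t$ at $\hat y_t$.
\STATE Pass back $c_t=\eta g_t$ if $g_t(\lambda x_t-\hat y_t)\ge0$, and $c_t=0$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsubsection{Proof of Theorem~\ref{thm:main}}

Fix $\bW\in\mW$ and write $w_t=W(i_t,j_t)$. On every round,
\begin{equation}\label{eq:clip}
\eta\bigl(\ell_t(\hat y_t)-\ell_t(w_t)\bigr)\ \le\ \eta g_t(\hat y_t-w_t)\ \le\ c_t(\lambda x_t-w_t).
\end{equation}
The first inequality is convexity. The second is immediate when
$g_t(\lambda x_t-\hat y_t)\ge0$. Otherwise, either $\hat y_t=1$ and $g_t<0$, or
$\hat y_t=-1$ and $g_t>0$. The middle term is then at most $0$, and the last term
is $0$.

Take $\bQ$ from Lemma~\ref{lem:embed}, so that $w_t=\lambda Q(i_t,m+j_t)$ and
$-\log\det\bQ\le K$. Summing \eqref{eq:clip} and applying Theorem~\ref{thm:core}
gives
\[
\sum_{t=1}^T\bigl(\ell_t(\hat y_t)-\ell_t(w_t)\bigr)
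\ \le\ \frac{\lambda}{2\eta}\bigl(K+\eta^2G^2T\bigr)
\ =\ \lambda G\sqrt{KT}\ =\ 2G\sqrt{\tau\beta\kappa T}.
\]
A round costs one Schur complement. This takes $O(p^3)$ operations by
elimination, and $O(p^2)$ by the method of Section~\ref{sec:implementation}.
\qed

\paragraph{Remark.}
The proof of \eqref{eq:clip} applies equally if we clip to any closed subinterval
of $[-1,1]$ that contains $W(i_t,j_t)$ for all $\bW\in\mW$. For gambling one
takes $[0,1]$. If the learner must exhibit $\bW_t\in\conv(\mW)$ with
$W_t(i_t,j_t)=\hat y_t$, it needs some access to $\mW$, and two members of $\mW$
with the smallest and the largest $(i_t,j_t)$ entry suffice. It clips to the
interval between these entries and outputs the matching convex combination of the
two matrices. The regret bound is the same.

\section{Embedding Proof}\label{sec:embedding}

We prove Lemma~\ref{lem:embed} using the inequality
\begin{equation}\label{eq:chord}
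-\log(1-x)\ \le\ x\log4\qquad(0\le x\le\tfrac12),
\end{equation}
which holds because the left side is convex and the two sides agree at both
endpoints. Fix $\bW\in\mW$ and its decomposition $\sym(\bW)=\bP-\bN$.

\subsection{Proof of Lemma~\ref{lem:embed} (main case)}

Let $p\ge8$, so that $\lambda=4\beta$ and $\kappa=\log16$. The matrix
\[
\begin{bmatrix}\bP+\bN&\bP-\bN\\ \bP-\bN&\bP+\bN\end{bmatrix}
\]
is positive semidefinite, since its quadratic form at $(\bu,\bv)$ is
$(\bu+\bv)^\top\bP(\bu+\bv)+(\bu-\bv)^\top\bN(\bu-\bv)$. Its upper right
$m\times n$ corner is $\bW$. Keep the first $m$ and the last $n$ indices, and
divide by $\lambda$. The result is a matrix $\bM\succeq\bzero$ with upper right
corner $\bW/\lambda$, diagonal entries at most $\frac12$, and trace at most
$2\tau/\lambda$.

Let $\bQ=\bM+\bD$, where $\bD$ is diagonal with $D(k,k)=1-M(k,k)$. Then $\bQ$ has
unit diagonal and $\bQ\succeq\bD\succ\bzero$. Hence $\det\bQ\ge\det\bD$, and by
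\eqref{eq:chord},
\[
-\log\det\bQ\ \le\ -\sum_k\log(1-M(k,k))\ \le\ \frac{2\tau\log4}{\lambda}\ =\ \frac{4\tau\beta\log16}{\lambda^2}.
\]

\subsection{Proof of Lemma~\ref{lem:embed} (small matrices)}

The construction above works for every $p$ with $\log16$ in place of $\kappa$.
The present case serves only to match the constant $\log(2p)$ when $p\le7$. Here
$\lambda=10$, and we take
\[
\bQ=\begin{bmatrix}\bI&\bW/\lambda\\ \bW^\top/\lambda&\bI\end{bmatrix}.
\]
The eigenvalues $\mu_k\ge0$ of $\bW^\top\bW/\lambda^2$ sum to
$\|\bW\|_F^2/\lambda^2\le49/100$. So $\bQ\succ\bzero$ and
$\det\bQ=\prod_k(1-\mu_k)$. Since $|W(i,j)|\le1$ and
$|P(k,l)|\le\frac12(P(k,k)+P(l,l))$, and likewise for $\bN$, we have
$\|\bW\|_F^2\le\sum_{k,l}(|P(k,l)|+|N(k,l)|)\le p\tau$. By \eqref{eq:chord},
\[
-\log\det\bQ\ \le\ \frac{p\tau\log4}{\lambda^2}\ \le\ \frac{4\tau\beta\log(2p)}{\lambda^2},
\]
because $\beta\ge1$ and $2^p\le(2p)^2$ for $1\le p\le7$. \qed

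\section{Implementation Details}\label{sec:implementation}

It is enough to store $\bX_t=\bA_t^{-1}$. Let $\bE$ be the $d\times2$ matrix
whose columns are the standard basis vectors with indices $i_t$ and $k_t$. The
block inversion formula gives $\bS=(\bE^\top\bX_t\bE)^{-1}$, so a prediction
takes $O(1)$ operations. Since $\bA_{t+1}=\bA_t+\bE(\bS'-\bS)\bE^\top$, the
Woodbury identity gives
\[
\bX_{t+1}=\bX_t+(\bX_t\bE)\bigl(\bS(\bS')^{-1}\bS-\bS\bigr)(\bX_t\bE)^\top .
\]
This update has rank at most two and takes $O(d^2)$ operations, where
$d=m+n\le2p$. For comparison, the implementation of \citet{HKS} uses
eigendecompositions and takes $\tilde O(p^3)$ time per round.

\section{Conclusions}

Each round of online matrix prediction involves only two indices. Once the
comparator is padded to have unit diagonal, both the update and its analysis can
be confined to those indices, and the theorem of \citet{HKS} reduces to scalar
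inequalities.

Their decompositions for the three applications can be inserted into
Theorem~\ref{thm:main} unchanged. The regret is at most $1.67\sqrt{nT}$ for
max-cut, $O(\log(n)\sqrt{nT})$ for gambling, and
$O(G\sqrt{\tau\sqrt{m+n}\,T})$ for collaborative filtering with trace norm at
most $\tau$. These are the rates of the log-determinant method \citep{MHT}, now
obtained without solving a convex program. For gambling, our argument does not
close the remaining factor of $\sqrt{\log n}$ to the information-theoretic rate.

\end{document}
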